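\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\IS}{\mathrm{IS}}

\title{On scoring functions whose optimal forecasts reproduce the climatology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Equitable scores were introduced partly in the hope that forecasters who optimize them would predict each outcome as often as it occurs. Taggart and Loveday recently showed, in a Gaussian signal-plus-noise experiment, that the standard equitable scores do not have this effect. We ask whether any scoring function does. A score is called \textit{refining} if its optimal forecasts are unique and have exactly the climatological distribution at every signal-to-noise ratio.

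We construct a refining score, the \textit{Hermite score}, for every continuous climatology. Under mild moment conditions, every refining score is equitable, and every refining score for single-valued forecasts has discontinuities in every interval. If optimal forecasts are also required to increase with the signal, then a refining score exists if and only if the climatology is continuous or consists of two equally likely values. This excludes precipitation and all multicategorical outcomes.

In two or more dimensions the dense discontinuities can be avoided. We give a two-term equitable score, smooth away from the climatological mean, whose optimal forecast is the variance-inflated mean whenever the predictive covariance is isotropic. For isotropic random fields, it yields optimal forecasts with exactly the climatological power spectrum, whatever the predictability of each spatial scale.
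\end{abstract}

\section{Introduction}\label{s:intro}

A scoring function tells a forecaster how to reduce a predictive distribution to a single value or category: issue the Bayes act, which is the forecast with the best expected score \citep{gneiting2011making}. Over many cases these forecasts acquire a marginal distribution of their own, and it usually differs from that of the observations. Under squared error, for instance, optimal forecasts contract towards the climatological mean as predictability declines, and extreme events are eventually never predicted.

Concern about such behaviour was one motivation for \textit{equitable} scores, under which all constant forecasts have the same expected score \citep{gandin1992equitable}. \citet{rodwell2010new} use the word `refinement' for agreement between the forecast and observed distributions, and count it among the benefits of equitability. \citet{taggart2026equitable} tested this claim. They showed that many published equitable scores, including the Stable Equitable Error in Probability Space (SEEPS) score and the Gerrity score, are instances of a generalized diagonal score, whose Bayes act is a crossing point in the sense of \citet{ben2021verification}. In their Experiment~2, crossing-point forecasts are overdispersed, and severely so when the signal is weak. They remark that they know of no theory connecting equitability with agreement of marginal distributions.

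This raises the question of whether the fault lies with the particular scores or with the goal. Is there \textit{any} scoring function whose optimal forecasts in that experiment have the climatological distribution? For one signal-to-noise ratio the answer is trivially yes, since the forecast can be rescaled inside the squared error. But a verification score is applied across lead times and forecast systems, so the same score should work at every ratio.

The closest earlier work suggests a negative answer. Motivated by image denoising at several noise levels, \citet[Theorems~1 and~2]{blau2018perception} proved that no loss preserves the marginal distribution stably under all small perturbations of the joint distribution. Their results do not decide what happens along a prescribed family of noise levels. \citet{green2026expectations} study the corresponding trade-off for squared error in forecasting. Positive results have used criteria that are not averages of scores of individual cases, such as optimization under a constraint on the marginal distribution \citep{freirich2021theory} or the Kling--Gupta efficiency, which restores the variance in linear regression \citep{tyralis2026kling}. The loss of \citet{subich2025fixing} does score individual cases, and greatly reduces smoothing in machine-learning weather models, but it does not reproduce the climatology exactly (Section~\ref{s:fields}).

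We show that the answer is yes, and determine what it costs. The main contributions (Sections~\ref{s:refinement}--\ref{s:fields}) are the following.
\begin{itemize}
\item We prove that equitability is \textit{necessary} for refinement (Theorem~\ref{thm:necessary}).
\item We construct, for every continuous climatology, an explicit score whose unique optimal forecasts have the climatological distribution at every signal-to-noise ratio (Theorem~\ref{thm:hermite}).
\item We show that its unusual form is forced. Any such score whose optimal forecasts increase with the signal varies only through jumps at zeros of Hermite polynomials (Theorem~\ref{thm:structure}). A continuous score can achieve the same on a bounded set of ratios if and only if that set is finite (Theorem~\ref{thm:continuous}).
\item We characterize the climatologies that admit such a score (Theorem~\ref{thm:atoms}). Those used for SEEPS are not among them.
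\item We give a simple closed-form refining score for vectors and spatial fields, which preserves the power spectrum without any assumption of normality (Theorem~\ref{thm:vector} and Corollary~\ref{cor:fields}).
\end{itemize}

Section~\ref{s:experiment} returns to the experiment of \citet{taggart2026equitable}, and Section~\ref{s:discussion} discusses limitations and offers recommendations. The proofs are collected in the appendix.

\section{Mathematical setting and notation}\label{s:setting}

Let $G$ be the climatological cumulative distribution function (CDF) of a real-valued quantity $Y$, and assume that $G$ is not a point mass. Write $\Phi$ for the standard normal CDF and $G^{-1}(\alpha)=\min\{y:G(y)\geq\alpha\}$ for the quantile function, and put
\[
Q(z)=G^{-1}(\Phi(z)), \qquad z\in\RRR.
\]
Forecasts and observations take values in $I=Q(\RRR)$. If $G$ is continuous then $Q$ is strictly increasing, and its inverse on $I$ is the normal quantile transform $\tilde{x}=\Phi^{-1}(G(x))$. As in \citet{taggart2026equitable}, we say that $G$ satisfies (G1) if it is continuous on $\RRR$ and strictly increasing where $0<G<1$. In that case $I$ is an open interval and $Q:\RRR\to I$ is a homeomorphism.

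The signal $Z$ and the noise $Z'$ are independent standard normal variables, and
\begin{equation}\label{eq:model}
Y=Q\big(rZ+\sqrt{1-r^2}\,Z'\big), \qquad 0<r<1.
\end{equation}
Thus $Y$ has distribution $G$ for every $r$. The forecaster observes $Z=z$ and uses the conditional distribution $F_{r,z}$ of $Y$ as the predictive distribution. For normal $G$, this is Experiment~2 of \citet{taggart2026equitable} with signal-to-noise ratio $r/\sqrt{1-r^2}$. For other continuous $G$ it is the meta-Gaussian model \citep{kelly1997bivariate}. It also includes the categorical version of the experiment, and the censored normal model for precipitation, where $G$ has an atom at zero.

A scoring function is a Borel function $S:I\times I\to\RRR$, where $S(x,y)$ is the penalty for forecasting $x$ when $y$ is observed. It may depend on $G$ but not on $r$. We write $\EEE_F$ for expectation when $Y$ has distribution $F$. The score is \textit{equitable} if $\EEE_G S(x,Y)$ does not depend on $x$. We call it \textit{regular} if $z\mapsto\EEE_G[S(Q(z),Y)^2]$ is bounded on bounded sets. All bounded scores are regular, and regularity ensures that the expected score under every $F_{r,z}$ is finite. We say that $S$ is \textit{continuous on} $J\subset I$ if $x\mapsto S(x,y)$ is continuous on $J$ for every $y$.

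Finally, let $h_0,h_1,\ldots$ be the Hermite polynomials, normalized to be orthonormal under $\cN(0,1)$:
\[
h_0(z)=1,\qquad h_1(z)=z,\qquad h_2(z)=\frac{z^2-1}{\sqrt2},\qquad h_3(z)=\frac{z^3-3z}{\sqrt6},\qquad\ldots
\]

\section{Refinement and equitability}\label{s:refinement}

\begin{defn}\label{def:refining}
Let $R$ be a nonempty subset of $(0,1)$. A scoring function $S$ is \textit{refining on $R$} if for each $r$ in $R$ there is a Borel function $T_r:\RRR\to I$ such that
\begin{enumerate}
\item[(i)] for almost every $z$, the forecast $T_r(z)$ is the unique minimizer of $x\mapsto\EEE_{F_{r,z}}S(x,Y)$;
\item[(ii)] $T_r(Z)$ has distribution $G$.
\end{enumerate}
It is \textit{monotonically refining on $R$} if each $T_r$ can be chosen nondecreasing. We omit `on $R$' when $R=(0,1)$.
\end{defn}

Uniqueness excludes the zero score, for which every forecast is optimal. Monotonicity says that a larger signal never produces a smaller forecast. A nondecreasing function that carries $\cN(0,1)$ to $G$ equals $Q$ almost everywhere, so monotone refinement means that the Bayes act is $Q(z)$ regardless of $r$.

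Our first result does not depend on the model \eqref{eq:model} and holds on any outcome space. It concerns forecasters whose information is fading, as happens with increasing lead time.

\begin{thm}\label{thm:necessary}
Suppose that $\EEE_G[S(x,Y)^2]<\infty$ for every $x$. Let $F_1,F_2,\ldots$ be random predictive distributions, with densities $f_k$ relative to $G$, such that $\int(f_k-1)^2\,\dd G\to0$ in probability. If for each $k$ there is a Bayes act $X_k$ for $F_k$ whose marginal distribution is $G$, then
\[
\EEE_G S(x,Y)=\inf_{x'}\EEE_G S(x',Y)\qquad\text{for $G$-almost every $x$.}
\]
In particular, every regular refining score is equitable once a set of forecasts of climatological probability zero is discarded.
\end{thm}

Equitability and refinement are therefore connected, but the implication runs in the opposite direction to the one usually claimed.

\section{The Hermite score}\label{s:hermite}

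We build a refining score from the elementary function
\[
L(a,b)=b\,\big(\one\{b>0\}-\one\{a>0\}\big), \qquad a,b\in\RRR,
\]
which equals $|b|$ if exactly one of $a$ and $b$ is positive, and $0$ otherwise. It is twice the elementary score of \citet{ehm2016quantiles} for the mean at threshold zero.

Suppose that $G$ is continuous, and let $w_1,w_2,\ldots$ be positive weights with finite sum, such as $w_n=2^{-n}$. The \textit{Hermite score} is
\begin{equation}\label{eq:HS}
\HS(x,y)=\sum_{n=1}^\infty w_n\,L\big(h_n(\tilde{x}),h_n(\tilde{y})\big), \qquad x,y\in I.
\end{equation}
Its $n$th term asks whether the forecast gives the correct sign to the $n$th Hermite polynomial of the normalized observation.

\begin{thm}\label{thm:hermite}
Suppose that $G$ is continuous.
\begin{enumerate}
\item[(i)] The Hermite score is finite and nonnegative, and $\HS(x,y)=0$ if and only if $x=y$. It is regular and equitable.
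\item[(ii)] For all $r$ in $(0,1)$, $z$ in $\RRR$ and $x$ in $I$,
\begin{equation}\label{eq:regret}
\EEE_{F_{r,z}}\HS(x,Y)-\EEE_{F_{r,z}}\HS(Q(z),Y)=\sum_{n=1}^\infty w_n r^n L\big(h_n(\tilde{x}),h_n(z)\big),
\end{equation}
and this quantity is positive unless $x=Q(z)$. Hence $\HS$ is monotonically refining.
\end{enumerate}
\end{thm}

The reason is that noise reduces the predictive mean of $h_n(\tilde{Y})$ from $h_n(z)$ to $r^nh_n(z)$. This changes its size but not its sign, and the sequence of signs is enough to identify $z$.

Identity \eqref{eq:regret} remains valid if some weights are zero, so the series can be truncated. With only $w_1$ and $w_2$ positive, the score depends on the forecast through the four categories
\[
\tilde{x}<-1,\qquad -1\leq\tilde{x}\leq0,\qquad 0<\tilde{x}\leq1,\qquad \tilde{x}>1.
\]
Almost surely, the optimal category is the one containing $Z$. Each category is therefore forecast exactly as often as it occurs, for every $r$. This score uses the value of the observation and not merely its category. Section~\ref{s:atoms} shows that the distinction is essential.

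\section{Refining scores for single-valued forecasts}\label{s:structure}

The Hermite score jumps whenever $\tilde{x}$ passes a zero of a Hermite polynomial. To see that this is unavoidable, expand an arbitrary regular score as
\begin{equation}\label{eq:expansion}
S(Q(\xi),Q(t))=\sum_{n=0}^\infty a_n(\xi)h_n(t),\qquad a_n(\xi)=\EEE\big[S(Q(\xi),Q(Z))\,h_n(Z)\big],
\end{equation}
where, for each $\xi$, the series converges in mean square under $\cN(0,1)$.

\begin{thm}\label{thm:structure}
Let $G$ be arbitrary. Suppose that $S$ is regular and monotonically refining on a set $R$ with an accumulation point in $[0,1)$. Then there is a set $D\subset\RRR$, whose complement has Lebesgue measure zero, such that for every $n\geq0$ the coefficient $a_n$ is constant on $D\cap K$ whenever $K$ is an open interval containing no zero of $h_n$.
\end{thm}

No smoothness of $S$ is assumed. Since $h_0$ has no zeros, the case $n=0$ shows that monotone refinement over any interval of signal-to-noise ratios, however short, already forces equitability almost everywhere.

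\citet{gandin1992equitable} also required that larger errors should not be penalized less than smaller ones. That requirement must fail in every part of the forecast range.

\begin{cor}\label{cor:order}
Suppose that $G$ satisfies (G1) and that $S$ is as in Theorem~\ref{thm:structure}. Then every open interval $J\subset I$ contains forecasts $x$ and $x'$ such that, for some observation $y$, the forecast $x'$ lies strictly between $x$ and $y$ but $S(x',y)>S(x,y)$.
\end{cor}

The next theorem describes what continuous scores can achieve. Its second and third parts make no monotonicity assumption.

\begin{thm}\label{thm:continuous}
Suppose that $G$ satisfies (G1).
\begin{enumerate}
\item[(i)] Suppose that $\sup R<1$. There is a regular score that is continuous on $I$ and monotonically refining on $R$ if and only if $R$ is finite. When it exists, it can be chosen to be equitable.
\item[(ii)] Let $S$ be regular and continuous on an open interval $J\subset I$, and suppose that the functions $S(x,\cdot\,)$, $x\in J$, are not all equal $G$-almost everywhere. Then $J$ contains an interval $B$ of positive length such that the probability that $F_{r,Z}$ has a Bayes act in $B$ tends to $0$ as $r\to0$.
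\item[(iii)] A regular refining score is not continuous on any open interval.
\end{enumerate}
\end{thm}

In plain terms, every nontrivial continuous score leads the forecaster to abandon some range of outcomes as the signal weakens. Mean forecasts abandon the tails and crossing-point forecasts abandon the centre.

\section{Refining scores for precipitation and categorical outcomes}\label{s:atoms}

We now allow $G$ to have atoms, as it does in most applications of equitable scores.

\begin{thm}\label{thm:atoms}
Suppose that $R$ has an accumulation point in $[0,1)$. There is a regular score that is monotonically refining on $R$ if and only if either $G$ is continuous or $G$ gives probability $1/2$ to each of two values.
\end{thm}

So within the model \eqref{eq:model}, a positive probability of a dry day, however small, rules out monotone refinement. The same is true when outcomes are recorded in three or more categories. No adjustment of the thresholds or matrix entries of SEEPS or the Gerrity score can change this.

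The proof uses an arithmetic fact. By an irreducibility theorem of Schur, a nonzero number is a zero of only finitely many Hermite polynomials. Each jump of the score away from the median is therefore a polynomial in the latent normal variable, and a nonconstant polynomial cannot take a single value across all dry days.

For scoring matrices, dropping monotonicity helps for at most countably many climatologies.

\begin{prop}\label{prop:categories}
Suppose that $G$ gives positive probabilities $p_1,\ldots,p_N$ to $N$ categories and that some scoring matrix is refining. Then each $p_i$ is the standard normal probability of a finite union of intervals whose finite endpoints are zeros of Hermite polynomials.
\end{prop}

\section{Refining scores for vectors and spatial fields}\label{s:fields}

The discontinuities of the Hermite score come from the sign function. In higher dimensions a sign can be replaced by a direction, which varies continuously, and then two terms are enough.

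Let forecasts and observations lie in $\RRR^d$, where $d\geq2$, and let them be standardized so that the climatology has mean $0$ and covariance matrix $I_d$. Put $A(x)=xx^{\mathsf T}-I_d$. With the Frobenius inner product,
\[
\langle A(x),A(y)\rangle=(x\cdot y)^2-|x|^2-|y|^2+d,\qquad \|A(x)\|^2=(|x|^2-1)^2+d-1>0.
\]
For positive weights $w_1$ and $w_2$, define the \textit{inflation score} by
\begin{equation}\label{eq:IS}
\IS_d(x,y)=w_1\left(|y|-\frac{x\cdot y}{|x|}\right)+w_2\left(\|A(y)\|-\frac{\langle A(x),A(y)\rangle}{\|A(x)\|}\right),
\end{equation}
where $x/|x|$ is read as $0$ when $x=0$. The score is real-analytic in $x$ for $x\neq0$. The first bracket is $|y|$ times one minus the anomaly correlation, and is blind to the amplitude of the forecast. The second bracket determines the amplitude. Both use the normalization familiar from the spherical score \citep{gneiting2007strictly}.

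\begin{thm}\label{thm:vector}
Suppose that $d\geq2$.
\begin{enumerate}
\item[(i)] The score $\IS_d$ is nonnegative, vanishes if and only if $x=y$, and is equitable with respect to every distribution with mean $0$ and covariance $I_d$.
\item[(ii)] If $F$ is any distribution with mean $m$ and covariance $s^2I_d$, where $0\leq s<1$, then its unique Bayes act is $m/\sqrt{1-s^2}$.
\item[(iii)] If $Y=rZ+\sqrt{1-r^2}\,Z'$, where $Z$ and $Z'$ are independent $\cN(0,I_d)$ vectors, then for every $r$ in $(0,1)$ the unique Bayes act given $Z$ is $Z$, which has the same distribution as $Y$.
\end{enumerate}
\end{thm}

The forecast in part (ii) is the inflated regression forecast of \citet{klein1959objective}. Inflation is ordinarily a correction applied after fitting, using an estimate of forecast skill. The theorem shows that it is also the optimal response to a fixed score that contains no information about skill.

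The isotropy required in part (ii) arises naturally for spatial fields. For a field $x$ on the sphere, let $x_\ell\in\RRR^{2\ell+1}$ be its vector of coefficients of degree $\ell$ in a real orthonormal basis of spherical harmonics. A centred isotropic random field of finite variance has uncorrelated coefficients, whose variance depends only on $\ell$ \citep{marinucci2011random}. These variances form its power spectrum.

\begin{cor}\label{cor:fields}
Let $Y=V+U$, where $V$ and $U$ are independent centred isotropic fields of finite variance, composed of degrees $1,\ldots,\ell_{\max}$. Let $C_\ell$ and $C^V_\ell$ be the power spectra of $Y$ and $V$, with $C_\ell^V>0$. If the forecaster observes $V$, then the score
\[
S(x,y)=\sum_{\ell=1}^{\ell_{\max}}\IS_{2\ell+1}\big(x_\ell/\sqrt{C_\ell},\,y_\ell/\sqrt{C_\ell}\big)
\]
has the unique Bayes act $X_\ell=(C_\ell/C_\ell^V)^{1/2}V_\ell$. The field $X$ has power spectrum $C_\ell$. If $V$ and $U$ are Gaussian, then $X$ and $Y$ have the same distribution.
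\end{cor}

The score depends only on the climatological spectrum, while the predictable fraction $C^V_\ell/C_\ell$ may vary freely with scale and lead time. By comparison, the adjusted mean squared error of \citet{subich2025fixing} is at least $\sum_\ell(|x_\ell|-|y_\ell|)^2$, so its climatological expectation tends to infinity with $|x|$. By Theorem~\ref{thm:necessary}, its optimal forecasts cannot reproduce a Gaussian climatology exactly at all levels of predictability.

\section{Experiment: marginal distributions of optimal forecasts}\label{s:experiment}

Take $G=\cN(0,1)$ and the two signal-to-noise ratios used by \citet[Section~8.2]{taggart2026equitable}. Each forecast in Table~\ref{tab:experiment} has the form $\kappa Z$. Squared error gives $\kappa=r$, the generalized diagonal score gives the crossing point $\kappa=r/(1-\sqrt{1-r^2})$, and the Hermite score gives $\kappa=1$. A threshold $\theta$ is then exceeded by the forecast with probability $1-\Phi(\theta/\kappa)$, and the mean squared error (MSE) is $1-2\kappa r+\kappa^2$.

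\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering\small
\begin{tabular}{|c|l|c|c|c|c|}
\hline
signal-to-noise ratio & score optimized & $\kappa$ & forecasts above $1$ & forecasts above $2$ & MSE\\
\hline
$1/2$ & squared error & 0.45 & 1.3\% & $<0.01$\% & 0.80\\
 & generalized diagonal & 4.24 & 40.7\% & 31.8\% & 15.16\\
 & Hermite & 1 & 15.9\% & 2.3\% & 1.11\\
\hline
$2$ & squared error & 0.89 & 13.2\% & 1.3\% & 0.20\\
 & generalized diagonal & 1.62 & 26.8\% & 10.8\% & 0.72\\
 & Hermite & 1 & 15.9\% & 2.3\% & 0.21\\
\hline
\end{tabular}
\caption{Behaviour of optimal forecasts, evaluated from the formulae in the text. The observations exceed $1$ and $2$ with probabilities 15.9\% and 2.3\%.}
\label{tab:experiment}
\end{table}

The generalized diagonal and Hermite scores are both equitable. Yet with the weaker signal, one of them encourages forecasts of the rarer event about fourteen times as often as it occurs, while the other encourages the correct frequency.

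\section{Discussion}\label{s:discussion}

\subsection{Dependence on the model}

Refinement is a joint property of a score and a family of forecasters, and some restriction on the family is unavoidable. For example, a forecaster with only two possible predictive distributions has at most two unique Bayes acts, and so cannot reproduce a continuous climatology. Theorem~\ref{thm:necessary}, Theorem~\ref{thm:vector}(i,ii) and the spectral statement in Corollary~\ref{cor:fields} do not require normality. The results of Sections~\ref{s:hermite}--\ref{s:atoms}, including the impossibility results, concern the model \eqref{eq:model}.

Other models can behave quite differently. Suppose that $Y=V+U$, where $V$ and $U$ are independent centred Cauchy variables with scales $\sigma_1$ and $\sigma_2$. The climatology is Cauchy with scale $\sigma=\sigma_1+\sigma_2$. Given $V$, the crossing point $\chi$ solves $(\chi-V)/\sigma_2=\chi/\sigma$, so $\chi=V\sigma/\sigma_1$. In this model, crossing-point forecasts have exactly the climatological distribution at every signal-to-noise ratio.

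\subsection{The cost of refinement}

The Hermite score settles a question of existence, but its discontinuities and Corollary~\ref{cor:order} make it unattractive for routine use. There is also a statistical cost. By Theorem~\ref{thm:structure} and Equation~\eqref{eq:u} below, for any regular monotonically refining score, almost any two forecasts on the same side of the climatological median differ in expected score by only $O(r^2)$. The incentive to get the amplitude right is thus weak when predictability is low. The inflation score shares this feature, but its simple form makes it a plausible training loss. We have not tested it on weather data, where isotropy holds only approximately.

\subsection{Summary and recommendations}

\begin{enumerate}
\item Equitability is best described as a necessary condition for refinement. It is not a sufficient one.
\item In the model \eqref{eq:model}, a mismatch between forecast and observed distributions at low predictability is shared by all regular continuous scores for single-valued forecasts. For all but countably many categorical climatologies, no scoring matrix is refining either. In these settings, agreement of the marginal distributions should be assessed separately from the score.
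\item Where realistic variability is to be rewarded by the score itself, it helps to score several components jointly. Two components of equal predictability already suffice.
\end{enumerate}

\appendix

\section{Proofs of results}

Let $L^2$ denote the space of square-integrable functions under $\cN(0,1)$, with norm $\|\cdot\|_2$. The $h_n$ form an orthonormal basis of $L^2$ and satisfy $h_n'=\sqrt{n}\,h_{n-1}$ \citep{szego1975orthogonal}. By \citet{indritz1961inequality},
\begin{equation}\label{eq:bound}
|h_n(z)|\leq \mathrm{e}^{z^2/4}\qquad\text{for all $n$ and $z$.}
\end{equation}
Mehler's formula states that the density of $\cN(rz,1-r^2)$ relative to $\cN(0,1)$ is
\begin{equation}\label{eq:mehler}
M_r(z,t)=\frac{1}{\sqrt{1-r^2}}\exp\left(\frac{t^2}{2}-\frac{(t-rz)^2}{2(1-r^2)}\right)=\sum_{n=0}^\infty r^nh_n(z)h_n(t).
\end{equation}
By \eqref{eq:bound}, the series converges both pointwise and in $L^2$.

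For a regular score, write $s_\xi(t)=S(Q(\xi),Q(t))$. Then $\|s_\xi\|_2$ is locally bounded in $\xi$, and the coefficients in \eqref{eq:expansion} are Borel functions with $|a_n(\xi)|\leq\|s_\xi\|_2$. Parseval's identity gives
\begin{equation}\label{eq:u}
u_r(\xi,z):=\EEE_{F_{r,z}}S(Q(\xi),Y)=\sum_{n=0}^\infty r^na_n(\xi)h_n(z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Put $c(x)=\EEE_GS(x,Y)$, $N(x)=(\EEE_G[S(x,Y)^2])^{1/2}$ and $\varepsilon_k=(\int(f_k-1)^2\,\dd G)^{1/2}$. By the Cauchy--Schwarz inequality, $|\EEE_{F_k}S(x,Y)-c(x)|\leq N(x)\varepsilon_k$ for every $x$. Fix $x'$. Since $X_k$ is a Bayes act,
\[
c(X_k)-c(x')\leq\big(N(X_k)+N(x')\big)\varepsilon_k.
\]
The distribution of $N(X_k)$ does not depend on $k$, so the right-hand side tends to $0$ in probability. The distribution of the left-hand side does not depend on $k$ either. Hence $c(x)\leq c(x')$ for $G$-almost every $x$. Letting $x'$ run through a minimizing sequence for $c$ proves the first assertion.

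In the model \eqref{eq:model}, the density of $F_{r,z}$ relative to $G$ is a conditional expectation of $M_r(z,\cdot\,)$ given $Q$. By Jensen's inequality, the corresponding $\varepsilon^2$ is at most $\|M_r(z,\cdot\,)-1\|_2^2=\sum_{n\geq1}r^{2n}h_n(z)^2$. By \eqref{eq:bound}, this tends to $0$ with $r$ for every $z$. The second assertion follows.
\end{proof}

\begin{lem}\label{lem:separate}
If $z\neq t$ then $h_n(z)h_n(t)<0$ for some $n\geq1$.
\end{lem}

\begin{proof}
Otherwise every term of the series \eqref{eq:mehler} is nonnegative, so $M_r(z,t)\geq h_0(z)h_0(t)=1$ for all $r$ in $(0,1)$. But the closed form shows that $M_r(z,t)\to0$ as $r\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hermite}]
We have $0\leq L(a,b)\leq|b|$. Hence \eqref{eq:HS} converges pointwise by \eqref{eq:bound}. As a function of $\tilde{y}$ it also converges in $L^2$, with norm at most $\sum_nw_n$, which gives regularity. Since $L(b,b)=0$, and $L(a,b)>0$ when $ab<0$, Lemma~\ref{lem:separate} shows that $\HS(x,y)=0$ exactly when $x=y$. Next,
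\begin{equation}\label{eq:split}
\HS(x,y)=\sum_{n\geq1}w_n\max(h_n(\tilde{y}),0)-\sum_{n\geq1}w_n\one\{h_n(\tilde{x})>0\}\,h_n(\tilde{y}).
\end{equation}
Both series converge in $L^2$, and the first does not involve $x$. Under $G$, the variable $\tilde{Y}$ is standard normal and the second series has mean zero. This proves (i).

Under $F_{r,z}$, the variable $\tilde{Y}$ has density $M_r(z,\cdot\,)\in L^2$ relative to $\cN(0,1)$. So the second series in \eqref{eq:split} has mean $\sum_nw_nr^n\one\{h_n(\tilde{x})>0\}h_n(z)$. Comparing the forecast $x$ with the forecast $Q(z)$, whose transform is $z$, gives \eqref{eq:regret}. Every term in \eqref{eq:regret} is nonnegative, and by Lemma~\ref{lem:separate} at least one is positive if $\tilde{x}\neq z$. Thus Definition~\ref{def:refining} holds with $T_r=Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Choose a countable set $R_0\subset R$ with an accumulation point in $[0,1)$. Since $T_r=Q$ almost everywhere, there is a set $D$ with null complement such that $Q(z)$ is the unique Bayes act for $F_{r,z}$ whenever $z\in D$ and $r\in R_0$. We remove from $D$ the countably many zeros of Hermite polynomials.

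The first step is the envelope argument of \citet{milgrom2002envelope}. Fix $b<c$ in $D$ and $r$ in $R_0$. For $\xi,z\in[b,c]$, regularity and \eqref{eq:bound} give $|a_n(\xi)h_n'(z)|\leq C\sqrt{n}$, with $C$ depending only on $S$, $b$ and $c$. Hence \eqref{eq:u} may be differentiated term by term in $z$, and the derivative $\partial_2u_r$ is bounded on $[b,c]^2$. It follows that
\[
e(z)=\inf_{\xi\in[b,c]}u_r(\xi,z)
\]
is Lipschitz on $[b,c]$. If $z\in D\cap[b,c]$, then the nonnegative function $u_r(z,\cdot\,)-e$ vanishes at $z$. So $e'(z)=\partial_2u_r(z,z)$ at every point of $D\cap(b,c)$ where $e$ is differentiable, and therefore almost everywhere. Integrating,
\[
u_r(c,c)-u_r(b,b)=\int_b^c\partial_2u_r(z,z)\,\dd z.
\]
Substituting \eqref{eq:u} gives
\[
\sum_{n=0}^\infty r^n\left(a_n(c)h_n(c)-a_n(b)h_n(b)-\int_b^ca_n(z)h_n'(z)\,\dd z\right)=0\qquad\text{for all }r\in R_0.
\]
The coefficients of this power series are $O(\sqrt{n})$, so it is analytic for $|r|<1$. Its zeros accumulate inside that disc, so all its coefficients vanish. That is,
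\begin{equation}\label{eq:parts}
a_n(c)h_n(c)-a_n(b)h_n(b)=\int_b^ca_nh_n'\,\dd z\qquad\text{for all $n\geq0$ and $b,c\in D$.}
\end{equation}

Now let $K$ be an open interval with no zero of $h_n$. Fix $b\in D\cap K$ and put $g(z)=a_n(b)h_n(b)+\int_b^za_nh_n'$. Then $g$ is locally absolutely continuous, and $g=a_nh_n$ on $D$ by \eqref{eq:parts}. Almost everywhere on $K$ we have $g'=a_nh_n'=gh_n'/h_n$, so that $(g/h_n)'=0$. Hence $g/h_n$ is constant on $K$, and it equals $a_n$ on $D\cap K$.
\end{proof}

\begin{lem}\label{lem:jumps}
Assume the hypotheses of Theorem~\ref{thm:structure}, and let $D$ be the set in its proof.
\begin{enumerate}
\item[(i)] For each real $\theta$, the difference $s_{\xi'}-s_\xi$ converges weakly in $L^2$ to a limit $\Delta_\theta$ as $\xi\to\theta$ from below and $\xi'\to\theta$ from above within $D$. The limit is orthogonal to $h_n$ whenever $h_n(\theta)\neq0$.
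\item[(ii)] If $\Delta_\theta=0$ for every $\theta$ in an open interval $K$, then $Q$ is constant on $D\cap K$.
\end{enumerate}
\end{lem}

\begin{proof}
By Theorem~\ref{thm:structure}, each $a_n$ agrees on $D$ with a step function that can jump only at the finitely many zeros of $h_n$. Thus the $n$th coefficient of $s_{\xi'}-s_\xi$ converges to the jump of that step function at $\theta$. The differences are bounded in $L^2$, so they converge weakly. This proves (i).

Under the hypothesis of (ii), none of the step functions has a jump in $K$. So $s_\xi=s_{\xi'}$ in $L^2$ for all $\xi,\xi'\in D\cap K$. By \eqref{eq:u}, the forecasts $Q(\xi)$ and $Q(\xi')$ have the same expected score under $F_{r,\xi}$. For $r\in R_0$ the unique Bayes act is $Q(\xi)$, so $Q(\xi')=Q(\xi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Suppose that $J$ contains no such forecasts. Choose an open interval $K\subset Q^{-1}(J)$ with $0\notin K$, and let $\xi<\theta<\xi'$ lie in $K$. Then $s_{\xi'}(t)\leq s_\xi(t)$ for $t>\xi'$, and $s_{\xi'}(t)\geq s_\xi(t)$ for $t<\xi$. Passing to the weak limit gives $(t-\theta)\Delta_\theta(t)\leq0$ almost everywhere. Since $\theta\neq0$, Lemma~\ref{lem:jumps}(i) shows that $\Delta_\theta$ is orthogonal to $h_0$ and $h_1$, so $\EEE[(Z-\theta)\Delta_\theta(Z)]=0$. Hence $\Delta_\theta=0$ for all $\theta\in K$. This contradicts Lemma~\ref{lem:jumps}(ii), because $Q$ is strictly increasing.
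\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
A sequence that is bounded in $L^2$ and converges pointwise also converges weakly. So if a regular score is continuous on $J$, then every $a_n$ is continuous on $Q^{-1}(J)$.

For necessity in (i), an infinite $R$ with $\sup R<1$ has an accumulation point in $[0,1)$. Continuity of the $a_n$ then gives $\Delta_\theta=0$ for every $\theta$, contradicting Lemma~\ref{lem:jumps}(ii).

For sufficiency, we construct an identification function and integrate it \citep[cf.][]{gneiting2011making}. Let $R$ consist of $r_1<\cdots<r_k$, and put $r_0=0$. Let $\Phi_{i,\xi}$ be the CDF of $\cN(r_i\xi,1-r_i^2)$, so that $\Phi_{0,\xi}=\Phi$, and define $f_\xi:\RRR\to\RRR^k$ by $f_\xi=(\Phi_{i,\xi}-\Phi)_{i=1}^k$.

We claim that $\lambda\cdot f_\xi$ takes both signs whenever $\lambda\neq0$. Write $\lambda\cdot f_\xi=\sum_{i=0}^kc_i\Phi_{i,\xi}=-\sum_{i=0}^kc_i(1-\Phi_{i,\xi})$, where $\sum_ic_i=0$, and let $j$ be the least index with $c_j\neq0$. Among the terms present, the $j$th has strictly the largest variance, so it dominates in both tails. Hence $\lambda\cdot f_\xi$ has the sign of $c_j$ near $-\infty$ and the opposite sign near $+\infty$.

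By the claim, the function
\[
\Lambda(\xi,\lambda)=\int\exp(\lambda\cdot f_\xi)\,\dd\Phi
\]
has a positive definite Hessian in $\lambda$, and tends to infinity along every ray from $\lambda=0$. It therefore has a unique minimizer $\lambda(\xi)$. Since $f_\xi$ and each of its derivatives in $\xi$ are bounded, $\Lambda$ is smooth, and so is $\lambda(\xi)$ by the implicit function theorem. Let $\nu_\xi$ be the probability measure proportional to $\exp(\lambda(\xi)\cdot f_\xi)\,\dd\Phi$. The first-order condition is $\int f_\xi\,\dd\nu_\xi=0$, which says that $\alpha(\xi)=\int\Phi_{i,\xi}\,\dd\nu_\xi$ is the same for $i=0,\ldots,k$. Define
\[
S(x,y)=\int_0^{\tilde{x}}\big(\nu_\xi([\tilde{y},\infty))-\alpha(\xi)\big)\,\dd\xi.
\]
The integrand is bounded by $1$, so $S$ is regular and continuous on $I$. If $\tilde{Y}$ has CDF $H$, then the integrand has mean $\int H\,\dd\nu_\xi-\alpha(\xi)$. For $H=\Phi$ this is zero, so $S$ is equitable. For $H=\Phi_{i,z}$ with $i\geq1$, it equals $\int(\Phi_{i,z}-\Phi_{i,\xi})\,\dd\nu_\xi$, which is negative for $\xi<z$ and positive for $\xi>z$. So $Q(z)$ is the unique Bayes act for $F_{r_i,z}$. This proves (i).

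For (ii), put $K=Q^{-1}(J)$. By hypothesis some coefficient is nonconstant on $K$. Let $a_n$ be the first. By continuity there are points $\xi_-,\xi_+\in K$, a compact interval $K'\subset K$ of positive length, and $\delta>0$ such that
\[
a_n(\xi_-)+\delta\leq a_n(\xi)\leq a_n(\xi_+)-\delta\qquad\text{for all }\xi\in K'.
\]
Let $C$ bound $\|s_\xi\|_2$ on $K'\cup\{\xi_-,\xi_+\}$. Given $z$ with $h_n(z)\neq0$, take $\xi_*=\xi_-$ if $h_n(z)>0$ and $\xi_*=\xi_+$ otherwise. In \eqref{eq:u} the terms of order below $n$ are the same for all points of $K$, so \eqref{eq:bound} gives
\[
u_r(\xi,z)-u_r(\xi_*,z)\geq r^n\left(\delta|h_n(z)|-2C\mathrm{e}^{z^2/4}\frac{r}{1-r}\right)\qquad\text{for all }\xi\in K'.
\]
Thus $F_{r,z}$ can have a Bayes act in $B=Q(K')$ only if $\delta|h_n(z)|\leq2C\mathrm{e}^{z^2/4}r/(1-r)$. Since $h_n(Z)\neq0$ almost surely, the probability that $Z$ satisfies this inequality tends to $0$ with $r$.

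For (iii), suppose that $S$ is regular, refining and continuous on $J$. If the functions $S(x,\cdot\,)$, $x\in J$, all agree $G$-almost everywhere, then no point of $J$ is ever a unique Bayes act. Otherwise (ii) applies. In either case there is an interval of positive $G$-probability that $T_r(Z)$ visits with probability tending to $0$, contradicting Definition~\ref{def:refining}(ii).
\end{proof}

\begin{lem}\label{lem:schur}
If $\theta\neq0$ then $h_n(\theta)=0$ for only finitely many $n$.
\end{lem}

\begin{proof}
The polynomial $\sqrt{n!}\,h_n$ has integer coefficients. \citet{schur1929einige, schur1931affektlose} proved that, for all sufficiently large $n$, it is irreducible over the rationals when $n$ is even, and is $z$ times an irreducible polynomial when $n$ is odd; see also \citet{laishram2013irreducibility}. For such $n$, a nonzero root has algebraic degree $n$ or $n-1$. A given $\theta$ can satisfy this for at most two values of $n$.
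\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
If $G$ is continuous, use Theorem~\ref{thm:hermite}. If $G$ has two equally likely values, use $S(x,y)=\one\{x\neq y\}$. The larger value has predictive probability $\Phi(rz/\sqrt{1-r^2})$, so the unique Bayes act is $Q(z)$ whenever $z\neq0$.

Conversely, suppose that a score as in the theorem exists and that $G$ has an atom. Then $Q$ is constant on some open interval $K_0$, and hence so is every $s_\xi$. The functions that are almost everywhere constant on $K_0$ form a closed, and therefore weakly closed, subspace of $L^2$. So every $\Delta_\theta$ is almost everywhere constant on $K_0$.

Let $\theta\neq0$. By Lemmas~\ref{lem:jumps}(i) and~\ref{lem:schur}, $\Delta_\theta$ is a polynomial orthogonal to $h_0$. Being constant on $K_0$, it is constant everywhere, and hence zero. By Lemma~\ref{lem:jumps}(ii), $Q$ is constant on $D\cap(-\infty,0)$ and on $D\cap(0,\infty)$. Since $Q(Z)$ has distribution $G$, which is not a point mass, $G$ gives probability $1/2$ to each of two values.
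\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:categories}]
Choose $\xi_i$ such that $Q(\xi_i)$ is category $i$. Each category is the unique Bayes act with positive probability, so the functions $s_{\xi_i}$ are distinct in $L^2$. For $i\neq j$, let $n=n(i,j)$ be the least index with $a_n(\xi_i)\neq a_n(\xi_j)$. Suppose that $z$ is not a zero of any of these finitely many $h_n$. By \eqref{eq:u}, for all sufficiently small $r$, the difference $u_r(\xi_i,z)-u_r(\xi_j,z)$ has the sign of $(a_n(\xi_i)-a_n(\xi_j))h_n(z)$. So, as $r\to0$, the Bayes act is eventually a fixed category $T_0(z)$, which depends only on the signs of these polynomials at $z$. By dominated convergence, $p_i$ is the probability that $T_0(Z)=i$. This event has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Write $\IS_d=w_1B_1+w_2B_2$, where $B_1$ and $B_2$ are the two brackets in \eqref{eq:IS}. Both are nonnegative by the Cauchy--Schwarz inequality, and both vanish when $x=y$. If $B_2(x,y)=0$ then $A(x)=cA(y)$ for some $c>0$. Since $d\geq2$, both $A(x)$ and $A(y)$ have least eigenvalue $-1$, so $c=1$. Thus $xx^{\mathsf T}=yy^{\mathsf T}$ and $x=\pm y$. As $B_1(-y,y)=2|y|$, the two brackets vanish together only when $x=y$.

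The terms of $\IS_d(x,y)$ that involve $x$ are linear in $y$ and $A(y)$. The remaining terms are integrable whenever $Y$ has finite second moments. If $Y$ has mean $0$ and covariance $I_d$, then $Y$ and $A(Y)$ both have mean zero. This proves (i).

For (ii), put $r=\sqrt{1-s^2}$ and $z=m/r$. Then
\[
\EEE_FY=rz,\qquad \EEE_FA(Y)=mm^{\mathsf T}+s^2I_d-I_d=r^2A(z).
\]
By linearity,
\[
\EEE_F\IS_d(x,Y)-\EEE_F\IS_d(z,Y)=w_1rB_1(x,z)+w_2r^2B_2(x,z),
\]
which is positive unless $x=z$. Part (iii) is the case $F=\cN(rz,(1-r^2)I_d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fields}]
The expected score can be minimized separately for each $\ell$. Given $V$, the vector $Y_\ell/\sqrt{C_\ell}$ has mean $V_\ell/\sqrt{C_\ell}$ and covariance $s^2I_{2\ell+1}$, where $1-s^2=C_\ell^V/C_\ell$. Theorem~\ref{thm:vector}(ii) gives the stated Bayes act. The coefficients of $X$ are centred and uncorrelated with variances $C_\ell$, as are those of $Y$. In the Gaussian case this determines the distribution.
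\end{proof}

\end{document}
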